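# Sharp Bounds on the Discrimination Risk of Mean Aggregation Feature Imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

Filling in unknown node features by averaging over a graph changes the gap between the mean features of a marginalized group and a dominant group. Subramonian, Chang and Sun call the size of this gap the discrimination risk and bound it using a one-step contraction coefficient $\alpha$. We show that their bound fails from the second iteration on, and that $\alpha$ alone yields no nontrivial replacement. Under their hypotheses, we prove a bound that is exact for every graph and iteration, and a sharp bound in terms of one-step statistics. Our main result concerns Feature Propagation and Graph Regularization with randomly unknown features. On every undirected graph, it places the limiting gap in an explicit region determined by the ground-truth gap, the spread of the features and a mixing coefficient. For regular graphs with one observation rate per group, every point of this region is asymptotically attained. If each of $N$ features is known independently with probability at least $p$ and the minimum degree is $d$, the error is of order $1/\sqrt{pN}+1/(pd)$. Both terms are necessary.

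## 1 Introduction

Learning on human networks often begins by imputing unknown node features, for example with Feature Propagation [2]. Links and missingness both tend to depend on group membership, so this step can change how different two groups appear to a downstream model. Subramonian, Chang and Sun [1] measure this by the **discrimination risk**, the absolute difference of the group means. Their central result (Theorem 2 of [1]) states that the initial risk is multiplied by $\alpha^t$ after $t$ iterations, up to an error proportional to the initial within-group deviation $\sigma$. In the limit, it bounds the risk by $2\sigma/(1-\alpha)$.

A small example shows that a different analysis is needed. Consider three loan applicants who are all linked to each other. One is in the dominant group and has known score $1$. The other two are in the marginalized group: one has known score $0$, and the other has an unknown score initialized to $0$. Here $\sigma=0$ and $\alpha=3/4$, so the bound predicts that the risk vanishes. Feature Propagation, however, imputes $1/2$ and then stops changing. The risk stays at $3/4$.

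We first show that no change of constants repairs the bound (Proposition 1). We then give two replacements under the original hypotheses. Theorem 1 finds the exact range of the risk on every graph, and its coefficient of $\sigma$ is at most $2$ at every iteration. Theorem 2 uses only one-step statistics and can hold with equality at all iterations at once.

Our main result, Theorem 3, describes the limit when the set of known features is random. It concerns the actual features, whereas [1] bounds a degree-rescaled version, and it compares the imputed gap directly with the ground-truth gap $g$. Up to an explicit error, the limiting gap lies in

$$\rho g\pm s\sqrt{\rho(1-\rho)-(1-\rho)^2/\theta},\qquad \frac1{1+\theta}\le\rho\le1-\frac{\theta}{1+b}.$$

Here $s$ measures the spread of the features, $b$ depends on the unknown feature rates, and the **mixing coefficient** $\theta$ takes the place of $\alpha$. Theorem 4 shows that neither this region nor the order of the error can be improved.

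## 2 Related work

**Fairness of aggregation and imputation** The closest work is [1], which iterates a one-step argument of Li et al. [4]. Kose and Shen [5, 6] prove related layerwise bounds in terms of the feature deviation at each layer. Kariotakis and Konar [7] sharpen the passage from the means and covariances of final representations to downstream disparity. Guo, Chu and Li [8] learn fair attribute completions. Chialà et al. [9] study missingness that follows the graph and bound the rank of the Feature Propagation map. None of these works determines the range of the limiting risk.

**Random walks and smoothing** We use the standard representation of graph interpolation by absorbed random walks [10, 11]. The smoothing operator in Theorem 3 is the Friedkin–Johnsen equilibrium map [12], which for equal rates is the personalized PageRank filter [13]. Related equilibria have been analyzed on random graphs [14, 15], and interpolation from random labels has been analyzed on random geometric graphs [16]. Our graph is fixed and arbitrary. The idea that many small random traps act like a killing rate goes back to Kac [17] and Rauch and Taylor [18] in the continuum. Lemma 1 is a quantitative version for graphs.

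**Error bounds from low-order statistics** The proof of Theorem 2 accumulates one-step residuals, as in error bounds for aggregated Markov chains [19]. The two bounds on $\rho$ are quadrature-type moment bounds for a quadratic form [20]. We prove all the estimates that we use.

## 3 Overview of mean aggregation imputation

Let $G$ be an undirected weighted graph, possibly with loops, on a set $V$ of $N$ nodes. It has adjacency matrix $A$ and degree matrix $D$, with degrees $D_v>0$. The nodes are split into nonempty groups $Q$ and $R$, and into the sets $K$ and $U$ of nodes with known and unknown features. Channels are imputed separately, so we consider one feature. For $S\subseteq V$, let $\mathbf 1_S$ be its indicator and $\pi_S:=\mathbf 1_S^\top/|S|$.

**Definition 1 (Mean Aggregation Feature Imputation [1])** Fix a right-stochastic matrix $T$, an invertible diagonal matrix $M$ and $\beta\in[0,1]$. Let $\kappa:=(1-\beta)\operatorname{diag}(\mathbf 1_K)$ and $P:=(I-\kappa)T$. The rescaled features $\tilde X^{(t)}:=MX^{(t)}$ evolve by

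$$\tilde X^{(t+1)}=P\tilde X^{(t)}+\kappa\tilde X^{(0)}.\tag{1}$$

The choice $T=D^{-1}A$, $M=D^{-1/2}$ gives **Feature Propagation** [2] when $\beta=0$ and **Graph Regularization** [1, 3] when $\beta>0$.

**Definition 2 (Discrimination Risk [1])** Let $c:=(\pi_Q-\pi_R)^\top$. The signed gaps are $g^{(t)}:=c^\top X^{(t)}$ and $\tilde g^{(t)}:=c^\top\tilde X^{(t)}$. The risks are $\mathcal R^{(t)}:=|g^{(t)}|$ and $\tilde{\mathcal R}^{(t)}:=|\tilde g^{(t)}|$.

Let $\tilde\sigma$ be the largest difference between two entries of $\tilde X^{(0)}$ in the same group, and $\tilde\omega$ the largest difference between any two entries. Every iterate consists of convex combinations of initial values, so

$$\tilde{\mathcal R}^{(t)}\le\tilde\omega\le\tilde{\mathcal R}^{(0)}+2\tilde\sigma.\tag{2}$$

For $S\in\{Q,R\}$, let $a_S:=\pi_SP\mathbf 1_{V\setminus S}$ be the average weight that $S$ places on the other group. The contraction coefficient of [1] is $\alpha:=|1-a_Q-a_R|$. Theorem 2 of [1], whose submitted version we follow, asserts that

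$$\big|\tilde{\mathcal R}^{(t)}-\alpha^t\tilde{\mathcal R}^{(0)}\big|\le2\tilde\sigma\sum_{j<t}\alpha^j,\qquad \lim_{t\to\infty}\tilde{\mathcal R}^{(t)}\le\frac{2\tilde\sigma}{1-\alpha}\ \text{ if }\alpha<1.\tag{3}$$

## 4 Discrimination risk with arbitrary unknown features

The derivation of (3) assumes that the within-group deviation never increases. This is true of the overall range but not of the range within a group.

**Proposition 1** The upper bound, the lower bound and the limit bound in (3) each fail for Feature Propagation on some three-node graph. Moreover, fix $\alpha_0\in[0,1]$, $R_0,\sigma\ge0$ and $y\in[0,R_0+2\sigma]$. There is a sequence of Feature Propagation instances with $\alpha\to\alpha_0$, $\tilde{\mathcal R}^{(0)}\to R_0$ and $\tilde\sigma=\sigma$, along which $\tilde{\mathcal R}^{(t)}\to y$ uniformly in $t\ge2$.

The proof is in Section A.1. From the second iteration on, knowing $\alpha$ therefore adds nothing to (2).

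To obtain the right coefficients, write $\tilde X^{(t)}=H_t\tilde X^{(0)}$, where $H_t:=P^t+\sum_{j<t}P^j\kappa$. Define

$$\rho_t:=c^\top H_t\mathbf 1_Q,\qquad \eta_t:=\tfrac12\|H_t^\top c-\rho_tc\|_1.$$

These numbers do not depend on the features and can be computed with $t$ products by $P^\top$. We allow $t=\infty$ when $H_t$ converges.

**Theorem 1 (Exact Range on Every Graph)** We have $|\rho_1|=\alpha$, and for every $t$,

$$|\tilde g^{(t)}-\rho_t\tilde g^{(0)}|\le\eta_t\tilde\sigma,\qquad \eta_t\le1+|\rho_t|\le2.$$

As $\tilde X^{(0)}$ ranges over the vectors with gap $g$ and within-group deviation at most $\sigma$, the gap $\tilde g^{(t)}$ takes every value in $[\rho_tg-\eta_t\sigma,\ \rho_tg+\eta_t\sigma]$.

Section A.2 contains the short proof. Because the range is exact, Theorem 1 implies (3) on any graph where (3) holds for all features. At $t=1$ it lowers the constant $2$ to at most $1+\alpha$.

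We next identify one-step statistics that do control the risk. For $S\in\{Q,R\}$, define

$$\bar\kappa_S:=(1-\beta)\frac{|S\cap K|}{|S|},\qquad \nu_S:=\pi_SP-(1-\bar\kappa_S)\pi_S,\qquad \varepsilon_S:=\sum_{v\in S}\max\{(\nu_S)_v,0\}.$$

The **overload** $\varepsilon_S$ measures how much a group relies on some of its members beyond their uniform share. Let $\mu_S$ be the mean of $\tilde X^{(0)}$ on $S\cap K$, or $0$ if this set is empty. Put $m_S^{(t)}:=\mu_S+(1-\bar\kappa_S)^t(\pi_S\tilde X^{(0)}-\mu_S)$.

**Theorem 2 (One-Step Bound)** For every finite $t$,

$$\big|\tilde g^{(t)}-(m_Q^{(t)}-m_R^{(t)})\big|\le\tilde\omega\sum_{S\in\{Q,R\}}(a_S+\varepsilon_S)\sum_{j<t}(1-\bar\kappa_S)^j.\tag{4}$$

Given rational $\bar\kappa_S\in(0,1)$ and $a_S,\varepsilon_S\ge0$ with $a_S+\varepsilon_S<\bar\kappa_S(1-\bar\kappa_S)$, some Feature Propagation instance with these statistics and $\tilde\omega=1$ has equality for all $t$.

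See Section A.3 for the proof. If both $\bar\kappa_S$ are positive, the limiting risk is within $\tilde\omega\sum_S(a_S+\varepsilon_S)/\bar\kappa_S$ of the risk $|\mu_Q-\mu_R|$ of the known features.

## 5 Discrimination risk with randomly unknown features

We now take $T=D^{-1}A$, $M=D^{-1/2}$ and $\beta<1$. Fix ground-truth features $X\in\mathbb R^N$, with gap $g:=c^\top X$. Let $K$ be random, with $p_v:=\mathbb P(v\in K)\in[p,1)$ for some $p>0$. Its distribution may depend on the graph, the groups and $X$. We initialize $X^{(0)}$ to $X$ on $K$ and to $0$ on $U$. The iteration then always converges (Section A.5).

Define

$$k_v:=(1-\beta)p_v,\qquad o_v:=\frac{1-k_v}{k_v},\qquad \Lambda:=\operatorname{diag}(1/o_v),\qquad \Delta:=I-D^{-1/2}AD^{-1/2}.$$

Let $r:=c^\top\Lambda^{-1}c$ and $e:=\Lambda^{-1}c/\sqrt r$. The mixing coefficient, the spread and the rate parameter are

$$\theta:=e^\top\Delta e,\qquad s:=\sqrt{r\,X^\top\Lambda X-g^2},\qquad b:=2\max_vo_v.$$

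We compare imputation with a deterministic smoothing of the ground truth:

$$\hat H:=(\Lambda+\Delta)^{-1}\Lambda,\qquad \hat g:=c^\top\hat HX,\qquad \rho:=e^\top\Lambda\hat He.$$

The error of this comparison involves four quantities:

- the effective degree $d:=1/\max_{u,v}T_{uv}$, which is the minimum degree if $G$ is unweighted;
- the group imbalance $\gamma:=N/\sqrt{|Q||R|}\ge2$;
- the feature scale $L:=\max_{u,v}\sqrt{D_u/D_v}\,|X_v|$;
- the largest eigenvalue $\chi$ of the correlation matrix of the indicators $\mathbf 1\{v\in K\}$.

**Theorem 3 (Limiting Discrimination Risk)** The following hold on every undirected graph.

(a) If $\theta=0$, then $\rho=1$ and $\hat g=g$. Otherwise,

$$\frac1{1+\theta}\le\rho\le1-\frac\theta{1+b},\qquad |\hat g-\rho g|\le s\sqrt{\rho(1-\rho)-\frac{(1-\rho)^2}{\theta}}.\tag{5}$$

(b) For every distribution of $K$,

$$\mathbb E|g^{(\infty)}-\hat g|\le2\gamma L\sqrt{\frac{\chi}{pd}}.\tag{6}$$

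(c) If nodes belong to $K$ independently, then for every $t\le\infty$,

$$\mathbb E|g^{(t)}-\hat g|\le\gamma L\left(\frac4{\sqrt{pN}}+\frac7{pd}+2\big(1-(1-\beta)p\big)^t\right).\tag{7}$$

The proof occupies Sections A.4 and A.5. The bounds (6) and (7) also apply to the difference between the risk and $|\hat g|$. They require no connectivity, spectral gap or random graph model. Eliminating $\rho$ from (5) gives

$$\Big|\hat g-\Big(1-\frac\ell2\Big)g\Big|\le\frac12\sqrt{\ell^2g^2+\ell s^2},\qquad \ell:=\frac\theta{1+\theta}.\tag{8}$$

On regular graphs, $\theta$ is built from the same weights as $\alpha$.

**Corollary 1** Suppose that all degrees are equal and that $p_v=p_S$ on each group $S$. Write $k_S,o_S$ for the resulting values of $k_v,o_v$, and $\operatorname{Var}_S$ for the variance of $X$ on $S$. Then $\theta=\mathbb Ea_Q/k_Q+\mathbb Ea_R/k_R$, and (5) and (8) hold with

$$b=o_Q+o_R,\qquad s^2=\Big(\frac{o_Q}{|Q|}+\frac{o_R}{|R|}\Big)\Big(\frac{|Q|\operatorname{Var}_Q}{o_Q}+\frac{|R|\operatorname{Var}_R}{o_R}\Big).$$

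In addition, if $\sigma$ is the within-group deviation of $X$, then $|\hat g-\rho g|\le2(1-\rho)\sigma\le2\sigma\theta/(1+\theta)$.

We prove this in Section A.6. To compare with (3), suppose that the groups have equal sizes and $k_Q=k_R=k$. Then $s^2=2(\operatorname{Var}_Q+\operatorname{Var}_R)\le\sigma^2$. With $\bar\alpha:=1-\mathbb Ea_Q-\mathbb Ea_R$, we get

$$\frac{k}{k+1-\bar\alpha}\le\rho\le1-\frac{1-\bar\alpha}{2-k}.$$

The ground-truth gap thus keeps a positive coefficient in the limit. For fixed $k$, the coefficient of $\sigma$ tends to zero as $\bar\alpha\to1$, while the coefficient $2/(1-\alpha)$ in (3) diverges.

For example, apply Feature Propagation with half of the features unknown and a tenth of the links between groups, so that $\bar\alpha=0.9$. Then $\rho\in[5/6,14/15]$ and $|\hat g-\rho g|\le0.21\sigma$. At $\alpha=0.9$, the interval asserted by (3) is $[0,20\tilde\sigma]$. Corollary 1 also supports two qualitative conclusions of [1]: few inter-links and low unknown feature rates both make $\theta$ small, and so preserve an existing gap.

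**Theorem 4 (Optimality)**

(a) Fix $\beta<1$, $p_Q,p_R\in(0,1)$, $g\in\mathbb R$, $s\ge0$ and $\theta\in(0,b]$, where $b=o_Q+o_R$. Let $(\rho,\hat g)$ be any pair satisfying (5). There is a sequence of simple regular graphs with $|Q|=|R|$, and features with gap $g$ and spread $s$ in the sense of Corollary 1, whose coefficients tend to $\theta$ and $\rho$. Along this sequence, under independent missingness, $\mathbb E|g^{(\infty)}-\hat g|\to0$.

(b) Neither $1/\sqrt{pN}$ nor $1/(pd)$ in (7) can be replaced by a term of smaller order, even when $\beta=0$, $\gamma=2$, $L=1$ and $t=\infty$. The order of (6) is also attained.

The constructions are in Section A.7. In particular, imputation can create a risk of $\frac s2\sqrt{\theta/(1+\theta)}$ between groups with equal true means whenever $b\ge1+2\theta$. By (8), it cannot asymptotically create more.

## 6 Conclusion

We replaced the contraction bound of [1] with sharp bounds that hold under the same hypotheses. For randomly unknown features, we located the limiting risk in an optimal region with an error of optimal order.

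Some limitations remain. Theorem 3 is informative only when $pd$ is large relative to the group and degree imbalance. Theorem 4 shows that a condition on $pd$ is unavoidable, and for sparser graphs one must use Theorems 1 and 2. Like [1], we treat two fixed groups and compare only their means. A small gap in means does not by itself make a downstream model fair.

## A Proofs

### A.1 Proof of Proposition 1

Let $Q=\{1,2\}$, $R=\{3\}$ and $\tilde X^{(0)}=(0,0,1)$, so that $\tilde\sigma=0$ and $\tilde{\mathcal R}^{(0)}=1$.

On the triangle with $K=\{1,3\}$, we have $\alpha=3/4$ and $\tilde X^{(t)}=(0,\frac12,1)$ for all $t\ge1$. The risk is $3/4$, which violates the upper bound for $t\ge2$ and the limit bound.

On the path $1,2,3$ with $K=\{3\}$, again $\alpha=3/4$, and $\tilde X^{(2)}=(\frac12,\frac12,1)$. The risk is $1/2<9/16$, which violates the lower bound.

For the last claim, write $y=\xi(R_0+2\sigma)$ with $\xi\in[0,1]$. Each group $S$ consists of $n$ unknown bulk nodes, an unknown hub $h_S$ and a known node $v_S$ with a loop. Add the following edges:

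- each bulk node of $Q$ to $h_Q$ with weight $\alpha_0$, and to $h_R$ with weight $1-\alpha_0$;
- each bulk node of $R$ to $v_R$ with weight $1$;
- each hub to $v_Q$ with weight $\xi n^2$, and to $v_R$ with weight $(1-\xi)n^2$.

Let $\tilde X^{(0)}$ be $R_0+\sigma$ at $v_Q$, $R_0$ on the rest of $Q$, $-\sigma$ at $v_R$, and $0$ on the rest of $R$. Then $\tilde\sigma=\sigma$. As $n\to\infty$, we have $a_Q\to1-\alpha_0$, $a_R\to0$ and $\tilde{\mathcal R}^{(0)}\to R_0$.

Both hubs have value $y-\sigma+O(1/n)$, uniformly in $t\ge1$. For $t\ge2$, the bulk of $Q$ therefore has value $y-\sigma+O(1/n)$, while the bulk of $R$ has value $-\sigma$. Hence $\tilde{\mathcal R}^{(t)}=y+O(1/n)$. ∎

### A.2 Proof of Theorem 1

Since $H_0=I$ and $H_{t+1}=PH_t+\kappa$, each $H_t$ is right-stochastic. Thus $|\rho_t|\le1$ and $\|H_t^\top c\|_1\le\|c\|_1=2$, which gives $\eta_t\le1+|\rho_t|$. Also $\rho_1=(1-a_Q)-a_R$.

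The vector $z:=H_t^\top c-\rho_tc$ sums to zero over $V$ and over $Q$, and hence over $R$. On each group $S$, its positive and negative parts both have mass $\frac12\|z_S\|_1$. Therefore

$$|\tilde g^{(t)}-\rho_t\tilde g^{(0)}|=|z^\top\tilde X^{(0)}|\le\tfrac12\|z\|_1\tilde\sigma.$$

For $\xi\in[-1,1]$, take $\tilde X_v^{(0)}=\xi\sigma\mathbf 1\{z_v>0\}$ and add a multiple of $\mathbf 1_Q$ to make the gap equal to $g$. The deviation is at most $\sigma$, and $z^\top\tilde X^{(0)}=\xi\eta_t\sigma$. ∎

### A.3 Proof of Theorem 2

Multiplying (1) by $\pi_S$ gives

$$\pi_S\tilde X^{(t+1)}=(1-\bar\kappa_S)\pi_S\tilde X^{(t)}+\bar\kappa_S\mu_S+\nu_S\tilde X^{(t)}.$$

By induction,

$$\pi_S\tilde X^{(t)}-m_S^{(t)}=\sum_{j<t}(1-\bar\kappa_S)^j\,\nu_S\tilde X^{(t-1-j)}.\tag{9}$$

The vector $\nu_S$ sums to zero, and its positive part has mass $a_S+\varepsilon_S$. Every iterate has range at most $\tilde\omega$, so $|\nu_S\tilde X^{(j)}|\le(a_S+\varepsilon_S)\tilde\omega$. This proves (4).

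For equality, take large groups with known fractions $\bar\kappa_S$. Split $S\cap K$ into a single node $v_S$ and the remainder $S_1$. Writing $S'$ for the other group, give each $u\in S\cap U$ the row

$$T_{u\cdot}:=\pi_S+\frac{a_S\pi_{S'_1}+\varepsilon_S\pi_{\{v_S\}}-(a_S+\varepsilon_S)\pi_{S_1}}{1-\bar\kappa_S}.$$

This row sums to one. It is nonnegative once $(a_S+\varepsilon_S)/(1-\bar\kappa_S)\le\bar\kappa_S-1/|S|$, which holds for large $|S|$. The block $T_{UU}$ is symmetric, so these rows arise from the undirected graph with $A_{uv}=A_{vu}=T_{uv}$ for $u\in U$ and a loop at each known node.

The numerator above equals $\nu_S$, so the instance has the prescribed statistics. Let $\tilde X^{(0)}$ be the indicator of $Q_1\cup\{v_R\}$. Known values do not change, so $\nu_Q\tilde X^{(j)}=-(a_Q+\varepsilon_Q)$ and $\nu_R\tilde X^{(j)}=a_R+\varepsilon_R$ for all $j$. Now (9) gives equality in (4). ∎

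### A.4 Proof of Theorem 3(a)

Write $\langle x,y\rangle:=x^\top\Lambda y$, with norm $\|\cdot\|_\Lambda$. Then $e$ is a unit vector and $c^\top x=\sqrt r\langle e,x\rangle$. The operator $\mathcal L:=\Lambda^{-1}\Delta$ is self-adjoint for this inner product, and $\hat H=(I+\mathcal L)^{-1}$. Since $0\preceq\Delta\preceq2I$, the spectrum of $\mathcal L$ lies in $[0,b]$. Hence $\hat H$ is a contraction and

$$\|\mathcal Le\|_\Lambda^2\le b\langle e,\mathcal Le\rangle=b\theta.\tag{10}$$

Let $h:=\hat He$, so that $\mathcal Lh=e-h$ and $\rho=\langle e,h\rangle$. If $\theta=0$, then $h=e$ and the claim follows.

Otherwise, the Cauchy–Schwarz inequality for the form $\langle\cdot,\mathcal L\,\cdot\rangle$ gives

$$(1-\rho)^2=\langle e,\mathcal Lh\rangle^2\le\theta\langle h,\mathcal Lh\rangle=\theta(\rho-\|h\|_\Lambda^2).$$

Consequently,

$$\|h-\rho e\|_\Lambda^2=\|h\|_\Lambda^2-\rho^2\le\psi:=\rho(1-\rho)-(1-\rho)^2/\theta.$$

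In particular $\psi\ge0$, which forces $\rho\ge1/(1+\theta)$.

Next apply Cauchy–Schwarz to $(\mathcal L\hat H)^{1/2}e$ and $(\mathcal L+\mathcal L^2)^{1/2}e$, and use (10):

$$\theta^2\le\langle e,\mathcal L\hat He\rangle\,\langle e,(\mathcal L+\mathcal L^2)e\rangle\le(1-\rho)(1+b)\theta.$$

This is the upper bound on $\rho$.

Finally, let $X_\perp:=X-\langle e,X\rangle e$, so that $r\|X_\perp\|_\Lambda^2=s^2$. Since $h-\rho e$ is orthogonal to $e$,

$$\hat g-\rho g=\sqrt r\,\langle h-\rho e,X_\perp\rangle.\tag{11}$$

Its absolute value is at most $s\sqrt\psi$, which proves (5).

For (8), write $1-\rho=\frac\ell2(1+\cos\varphi)$. Then $\psi=\frac\ell4\sin^2\varphi$, so the left side of (8) is at most $\frac\ell2|g\cos\varphi|+\frac{\sqrt\ell}2s|\sin\varphi|$. Cauchy–Schwarz completes the proof. ∎

### A.5 Proof of Theorem 3(b) and (c)

In this section, put $k:=\operatorname{diag}(k_v)$, $k_*:=(1-\beta)p$, $W:=I-\Delta$, $\tilde X:=D^{-1/2}X$ and $B:=\|\tilde X\|_\infty$. Note that $\sqrt{D_v}B\le L$ and

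$$\sum_uW_{uv}^2=\sum_uT_{vu}T_{uv}\le1/d.\tag{12}$$

**Stopped walks** Given $K$, a *real walk* is tested at each node $u$ that it visits, including the first. It stops there with probability $\kappa_{uu}$, and otherwise moves according to $T$. Its payoff is $\tilde X_u$ if it stops at $u$, and $0$ if it never stops. A *reference walk* is defined in the same way, with stopping probability $k_u$ and no dependence on $K$.

The vector of expected real payoffs is $\tilde Y:=\sum_{j\ge0}P^j\kappa\tilde X$, and $\|\tilde Y\|_\infty\le B$. The terms of this series tend to zero, and $\tilde X^{(0)}=\kappa\tilde X/(1-\beta)$. Thus $P^t\tilde X^{(0)}\to0$, and $\tilde X^{(t)}\to\tilde Y$. Moreover,

$$\tilde X^{(t)}-\tilde Y=P^t(\tilde X^{(0)}-\tilde Y).\tag{13}$$

Let $Y:=D^{1/2}\tilde Y$, and let $\hat Y$ be $D^{1/2}$ times the vector of expected reference payoffs. With $Z:=WY$ and $\hat Z:=W\hat Y$, conditioning on the first test gives

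$$Y=\kappa X+(I-\kappa)Z,\qquad \hat Y=kX+(I-k)\hat Z.\tag{14}$$

All entries of $X,Y,\hat Y,Z,\hat Z$ lie in $[-L,L]$. Since $I-(I-k)W=(I-k)(\Lambda+\Delta)$, we have $\hat Y=\hat HX$.

**An exact identity** Let $\zeta$ be diagonal with centered entries $\zeta_v:=\mathbf 1\{v\in K\}/p_v-1$, so that $\kappa=k+k\zeta$. The first equation in (14) becomes

$$(I-(I-k)W)Y=k\big(X+\zeta(X-Z)\big).$$

Hence $Y-\hat Y=\hat H\zeta(X-Z)$. With $w:=\hat H^\top c=\sqrt r\Lambda h$, we obtain

$$g^{(\infty)}-\hat g=w^\top\zeta(X-Z).\tag{15}$$

We have $\mathbb E\zeta_v^2=(1-p_v)/p_v\le(1-\beta)o_v\le1/p$. Also $\sum_vo_vw_v^2=r\|h\|_\Lambda^2\le r=\sum_vo_vc_v^2$. Therefore

$$\Gamma:=\sum_vw_v^2\,\mathbb E\zeta_v^2\le\frac{\|c\|_2^2}p=\frac{\gamma^2}{pN}.\tag{16}$$

**Proof of (b)** For every fixed vector $f$, we have $\mathbb E(\sum_vf_v\zeta_v)^2\le\chi\sum_vf_v^2\mathbb E\zeta_v^2$. Together with (12), this gives

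$$\mathbb E(w^\top\zeta X)^2\le\chi L^2\Gamma,\qquad \mathbb E\|W\zeta w\|_2^2\le\chi\Gamma/d.\tag{17}$$

Now $w^\top\zeta Z=(W\zeta w)^\top Y$ and $\|Y\|_2\le L\sqrt N$. So (15) yields

$$\mathbb E|g^{(\infty)}-\hat g|\le L\sqrt{\chi\Gamma}\,\big(1+\sqrt{N/d}\big).$$

By (16) and $d\le N$, this proves (6).

For (c), assume independence. The next lemma controls the effect of revisiting nodes whose status has already been partly revealed.

**Lemma 1** Averaged over $K$, a real walk from any node can be coupled to agree with a reference walk except with probability $1/(pd)$. Now let two real walks be independent given $K$, and let each start from a distribution with atoms at most $1/d$. They can be coupled to agree with two independent reference walks except with probability $4/(pd)$.

*Proof.* Expose the first walk and then the second. The likelihood of a history factorizes over the nodes, so the events $\{u\in K\}$ remain independent given the history.

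Suppose that $n_u$ tests at $u$ have been survived and no walk has stopped there. The next real test at $u$ stops with conditional probability

$$\frac{(1-\beta)p_u\beta^{n_u}}{1-p_u+p_u\beta^{n_u}}\in[k_u\beta^{n_u},\,k_u],$$

where $0^0=1$. This differs from $k_u$ by at most $(1-\beta)n_uk_u$. If the first walk stopped at $u$, the conditional probability is $1-\beta$, which differs from $k_u$ by at most $1-\beta$.

Until they disagree, give the real and reference walks the same moves and the same uniform variable at each test. After a disagreement, complete each process according to its own conditional law.

Let $\Sigma:=\sum_un_uk_u$, which is zero at the very first test. Every later test occurs at any specified node with conditional probability at most $1/d$. So the next test produces a disagreement with probability at most $(1-\beta)\Sigma/d$ during the first walk, and at most $(1-\beta)(\Sigma+1)/d$ during the second. We sum these bounds along the reference walks.

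Suppose a reference walk is tested at $u_0,\dots,u_{J-1}$. Then $\mathbb EJ\le1/k_*$. Since it stops exactly once, $\mathbb E\sum_{i<J}k_{u_i}=1$. Given its history on arrival at $u_i$, the expected number of later tests is at most $1/k_*$. Therefore

$$\mathbb E\sum_{j<J}\sum_{i<j}k_{u_i}=\mathbb E\sum_{i<J}k_{u_i}(J-1-i)\le1/k_*.$$

The first walk thus disagrees with probability at most $(1-\beta)/(dk_*)=1/(pd)$. If $J'$ is the number of tests of the independent second reference walk, that walk contributes at most

$$\frac{1-\beta}d\left(\mathbb E\Big[1+\sum_{i<J}k_{u_i}\Big]\,\mathbb EJ'+\frac1{k_*}\right)\le\frac3{pd}.\qquad∎$$

**Proof of (c)** Fix $v$ and start two real walks from the distribution $T_{v\cdot}$. Let $f,f'$ be their payoffs minus $\hat Z_v/\sqrt{D_v}$. Then $\mathbb E(Z_v-\hat Z_v)^2=D_v\mathbb E[ff']$, and the corresponding expectation for independent reference walks is zero.

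Both factors lie in a fixed interval $[-x,y]$ with $x,y\ge0$ and $x+y=2B$. Their product lies in $[-xy,\max\{x,y\}^2]$, which has length at most $4B^2$. Lemma 1 therefore gives

$$\mathbb E(Z_v-\hat Z_v)^2\le\frac{16L^2}{pd}.\tag{18}$$

Let $F:=X-\hat Z$, a deterministic vector with $\|F\|_\infty\le2L$. Then $X-Z=F-W(Y-\hat Y)$, and (14) gives $Y-\hat Y=k\zeta F+(I-\kappa)(Z-\hat Z)$. Substituting into (15),

$$g^{(\infty)}-\hat g=\underbrace{w^\top\zeta F}_{E_1}-\underbrace{w^\top\zeta Wk\zeta F}_{E_2}-\underbrace{(W\zeta w)^\top(I-\kappa)(Z-\hat Z)}_{E_3}.$$

Independence gives $\mathbb E|E_1|\le2L\sqrt\Gamma$.

Write $E_2=\sum_{u,v}q_{uv}\zeta_u\zeta_v$ with $q_{uv}:=w_uW_{uv}k_vF_v$. Note that $k_v^2\mathbb E\zeta_v^2\le1/4$ and $W_{uu}\le1/d$. By Cauchy–Schwarz and (16), the diagonal part of $E_2$ has expected absolute value at most

$$\frac{2L}d\sum_u|w_u|k_u\mathbb E\zeta_u^2\le\frac Ld\sqrt{\Gamma N}\le\frac{\gamma L}{pd}.$$

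By independence and (12), the off-diagonal part has second moment

$$\sum_{u<v}(q_{uv}+q_{vu})^2\,\mathbb E\zeta_u^2\,\mathbb E\zeta_v^2\le2\sum_{u\ne v}q_{uv}^2\,\mathbb E\zeta_u^2\,\mathbb E\zeta_v^2\le\frac{2L^2\Gamma}d\le2L^2\Gamma.$$

For $E_3$, use Cauchy–Schwarz, (17) with $\chi=1$, and (18):

$$\mathbb E|E_3|\le\sqrt{\frac\Gamma d}\sqrt{\frac{16NL^2}{pd}}\le\frac{4\gamma L}{pd}.$$

Adding these estimates,

$$\mathbb E|g^{(\infty)}-\hat g|\le\gamma L\left(\frac{2+\sqrt2}{\sqrt{pN}}+\frac5{pd}\right).$$

It remains to treat finite $t$. The entry $(P^t\mathbf 1)_v$ is the probability that a real walk from $v$ survives $t$ tests. By Lemma 1, its expectation is at most $(1-k_*)^t+1/(pd)$. By (13), $|X_v^{(t)}-Y_v|\le2L(P^t\mathbf 1)_v$. Since $\|c\|_1=2\le\gamma$,

$$\mathbb E|g^{(t)}-g^{(\infty)}|\le2\gamma L\left((1-k_*)^t+\frac1{pd}\right).$$

The last two displays imply (7). ∎

### A.6 Proof of Corollary 1

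Here $T$ is symmetric and $\Delta=I-T$. The matrix $\hat H$ is right-stochastic, because its rows are the stopping distributions of reference walks.

Let $\phi_v\in[0,1]$ be the weight that row $v$ of $T$ places on the other group. By symmetry, $C:=\sum_{v\in Q}\phi_v=\sum_{v\in R}\phi_v$. We have $r=o_Q/|Q|+o_R/|R|$, and $e-\sqrt r\mathbf 1_Q$ is constant. So $\Delta e$ equals $\sqrt r\phi_v$ on $Q$ and $-\sqrt r\phi_v$ on $R$. It follows that

$$\theta=rC,\qquad \|\mathcal Le\|_\Lambda^2=r\sum_vo_v\phi_v^2\le(o_Q+o_R)\theta.$$

Since $\mathbb Ea_S=(1-k_S)C/|S|$, the first identity gives the formula for $\theta$. The second is (10) with $b=o_Q+o_R$, and (10) was the only property of $b$ needed for (5).

Subtracting a constant from $X$ changes neither $g$ nor $\hat g$. The vectors $e,\mathbf 1$ span the same space as $\mathbf 1_Q,\mathbf 1_R$. A suitable constant therefore makes $X_\perp$ the vector of deviations from the group means, which gives the stated $s$.

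Finally, $c-w=\sqrt r\Lambda(e-h)=r\Lambda(\mathbf 1_Q-\hat H\mathbf 1_Q)$ is nonnegative on $Q$ and nonpositive on $R$. It sums to zero, and its mass on $Q$ is $\langle e-h,e\rangle=1-\rho$. So $g-\hat g=(c-w)^\top X$ is $1-\rho$ times the difference between a weighted mean of $X$ on $Q$ and one on $R$. That difference is within $2\sigma$ of $g$. ∎

### A.7 Proof of Theorem 4

**Attaining the region** Put

$$\lambda:=\frac\theta{1-\rho}-1\in[\theta,b],\qquad m:=\frac\theta\lambda\in(0,1],\qquad \phi:=\frac\lambda b\in(0,1].$$

Assume first that $m$ and $\phi$ are rational. Split each group $S$, of size $n$, into cells $S_1$ and $S_0$ of even sizes $mn$ and $(1-m)n$. Join $Q_1$ to $R_1$ by a $\phi d$-regular bipartite graph. Place a $(1-\phi)d$-regular graph inside each $S_1$, and a $d$-regular graph inside each nonempty $S_0$. Such simple graphs exist along a sequence with $d\to\infty$ and $n/d\to\infty$.

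Let $e_i$ be the restriction of $e$ to $Q_i\cup R_i$. Since $r=b/n$, the formula for $\Delta e$ in Section A.6 gives $\mathcal Le_0=0$ and $\mathcal Le_1=\lambda e_1$. Also $\|e_1\|_\Lambda^2=m$. The mixing coefficient is therefore $m\lambda=\theta$, and $h=e_0+e_1/(1+\lambda)$ satisfies

$$\langle e,h\rangle=1-\frac\theta{1+\lambda}=\rho,\qquad \|h-\rho e\|_\Lambda^2=\frac{m(1-m)\lambda^2}{(1+\lambda)^2}=\frac{\theta(\lambda-\theta)}{(1+\lambda)^2}=\psi.$$

Write the target as $\hat g=\rho g+\xi s\sqrt\psi$ with $|\xi|\le1$. If $\psi>0$, let $f_1:=(h-\rho e)/\sqrt\psi$. If $\psi=0$, take $\xi=0$ and $f_1=0$. Let $f_2$ be a $\Lambda$-unit vector that is supported on $Q_1$ and takes two opposite values equally often there. The vectors $\mathbf 1,e,f_1,f_2$ are pairwise $\Lambda$-orthogonal. Set

$$X:=r^{-1/2}\Big(ge+s\xi f_1+s\sqrt{1-\xi^2}\,f_2\Big).$$

These features have gap $g$ and spread $s$. By (11), $c^\top\hat HX$ equals the target. Their entries are bounded independently of $n$ and $d$, so (7) gives $\mathbb E|g^{(\infty)}-\hat g|\to0$.

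If $m$ or $\phi$ is irrational, replace it by rationals converging to it. The coefficients and $c^\top\hat HX$ converge to their targets. The features stay bounded, since each nonempty cell keeps a fraction of the nodes bounded away from zero. This proves (a).

**The sampling term and (6)** From now on let $\beta=0$ and $p_v=p\le1/2$. Let $Q$ and $R$ be disjoint cliques of size $n$ with loops, so that $d=n=N/2$. Divide each clique into an even number of blocks of size $\chi$. Each block is known as a whole, independently of the others, so the correlation matrix has largest eigenvalue $\chi$. Let $X$ be $1$ on half of the blocks of $Q$, $-1$ on the other half, and $0$ on $R$.

Then $\theta=g=\hat g=0$. On the other hand, $g^{(\infty)}=(I_+-I_-)/(I_++I_-)$, where $I_\pm$ are independent $\operatorname{Bin}(n/(2\chi),p)$ variables and $0/0:=0$. As $pn/\chi\to\infty$, the central limit theorem shows that $g^{(\infty)}\sqrt{pn/(\chi(1-p))}$ tends in distribution to a standard normal variable. Hence $\mathbb E|g^{(\infty)}|=\Omega(\sqrt{\chi/(pn)})$.

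This matches (6). For $\chi=1$, it matches the first term of (7), while the second term has smaller order.

**The degree term** Take groups of size $n\ge1/p$. Give weight $(1-p)/n$ to every pair within a group, including loops, and weight $p/n$ to every pair across groups. Let $X=\mathbf 1_Q$. Then $d=n/(1-p)$ and $\theta=2(1-p)\in[1,2]$. Corollary 1 applies with $g=1$ and $s=0$, so $\hat g\ge1/(1+\theta)$.

Let $x$ and $y$ be the known fractions of $Q$ and $R$. If both are positive, averaging the fixed-point equation over each group gives the limiting means $1-p\frac{1-x}xg^{(\infty)}$ and $p\frac{1-y}yg^{(\infty)}$. Therefore

$$g^{(\infty)}=\frac1{1-2p+p/x+p/y}.$$

If $xy=0$, then $g^{(\infty)}=0$. This function is concave in $y$. With $u:=x/p$, Jensen's inequality and $\mathbb Eu=1$ give

$$\mathbb Eg^{(\infty)}\le\mathbb E\frac u{\theta u+1}=\frac1{1+\theta}-\frac\theta{(1+\theta)^2}\,\mathbb E\frac{(u-1)^2}{\theta u+1}.$$

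The binomial moments are $\delta:=\mathbb E(u-1)^2=1/(pd)$ and $\mathbb E(u-1)^3=\delta(1-2p)/(pn)\le\delta$. Thus $\mathbb E[(u-1)^2(\theta u+1)]\le5\delta$. By Cauchy–Schwarz, the last expectation in the display is at least $\delta/5$. Since $\theta/(1+\theta)^2\ge2/9$,

$$\mathbb Eg^{(\infty)}\le\frac1{1+\theta}-\frac2{45\,pd}.$$

The expected gap therefore lies below every value allowed by (5) by at least $2/(45pd)$. Taking many disjoint copies preserves $d$, $\theta$ and this expectation, and it sends $1/\sqrt{pN}$ to zero. This proves (b). ∎
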